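# The Message-Passing Cost of Bounded-Degree Packing LPs is $\widetilde\Theta(N/\sqrt{\epsilon})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication is needed to approximate a packing linear program. Each variable and each constraint is a processor, and messages travel along the $N$ non-zeros of the constraint matrix. Local computation is free.

Our first main result is an unconditional lower bound. Let $\epsilon$ lie between $1/N$ and a small constant. Every randomized algorithm that finds $(1-\epsilon)$-approximate solutions in polynomially many rounds sends $\widetilde\Omega(N/\sqrt\epsilon)$ bits on some input, even with at most five non-zeros per row and column. For bounded-degree LPs with $O(\log N)$-bit entries, we give a matching $\widetilde O(N/\sqrt\epsilon)$ algorithm. Kyng, Wang and Zhang ruled out Real RAM time $\widetilde O(N\epsilon^{-0.165})$ by assuming that linear equations are hard. In the message-passing model no assumption is needed, and for these LPs the exponent is exactly $1/2$.

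Our second main result takes the place of their assumption. Suppose $2\lceil\log_2 n\rceil$ players each hold an $n\times n$ orthogonal matrix, and let $Q$ be the product. For $\log^4 n\le T\le c_0n$, with $c_0$ a small constant, solving $(I-(1-1/T)Q)d=b$ to constant relative residual takes $\Omega(nT/\log n)$ bits, with any amount of interaction. The system has condition number at most $2T$, and the bound is tight up to logarithmic factors.

## 1 Introduction

For entrywise non-negative $A,b,c$, the packing LP is
$$\max_{x\ge 0}\{c^\top x: Ax\le b\}.\tag{1.1}$$
We write OPT for its value and $N$ for the number of non-zeros of $A$. A feasible $x$ with $c^\top x\ge(1-\epsilon)\mathrm{OPT}$ is a $(1-\epsilon)$-approximate solution. One can be found in expected time $\widetilde O(N/\epsilon)$ [AZO15].

Kyng, Wang and Zhang [KWZ20] asked whether a polynomial dependence on $1/\epsilon$ is necessary. They showed that time $\widetilde O(N\epsilon^{-0.165})$ would give a faster solver for sparse, well-conditioned linear equations. Their lower bound therefore rests on an unproved hypothesis.

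We ask how far their approach goes in a model where the hardness of linear equations can be proved. We use the usual distributed model for packing LPs [KMW06], in which a variable and a constraint can talk when the corresponding entry of $A$ is non-zero. We count the total number of bits sent. A matrix-vector product at logarithmic precision costs $\widetilde O(N)$, and a coordinate update costs about the number of non-zeros it touches. An algorithm may also collect part of the LP at one node and solve that part exactly.

**Our results.** For bounded-degree LPs, we determine the cost up to logarithmic factors.

**Theorem 1.1.** *[Informal Statement] Consider packing LPs with $O(\log N)$-bit entries and at most $\Delta$ non-zeros per row and column, for a constant $\Delta\ge5$. Let $\epsilon$ lie between $1/N$ and a small constant. For randomized message-passing algorithms with polynomially many rounds, $\widetilde\Theta(N/\sqrt\epsilon)$ bits are necessary and sufficient to find a $(1-\epsilon)$-approximate solution.*

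At $\epsilon=1/N$ the cost is $\widetilde\Theta(N^{3/2})$. The theorem bounds communication and says nothing about RAM time, so it does not imply the theorem of [KWZ20]. Its source is the following result on linear equations.

**Theorem 1.2.** *[Informal Statement] Let $Q$ be the product of $2\lceil\log_2n\rceil$ orthogonal $n\times n$ matrices held by different players, and let $\log^4n\le T\le c_0n$. Solving $(I-(1-1/T)Q)d=b$ to relative residual $1/4$ requires $\Omega(nT/\log n)$ bits of communication.*

**Our reduction.** We place the players on a ring and join consecutive players by $\Theta(n)$ paths of length $n$. The bounding box construction of [KWZ20] turns the ring into a packing LP with $\widetilde O(n^2)$ non-zeros. A random encoding of the vectors carried by the paths lets accuracy $\epsilon=\widetilde\Theta(n^{-2})$ solve the equations with $T=\Theta(n)$. There are $n$ disjoint ways to cut the paths, and by Theorem 1.2 an average cut carries $\widetilde\Omega(n^2)$ bits. The total is $\widetilde\Omega(n^3)=\widetilde\Omega(N/\sqrt\epsilon)$.

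**Discussion of our reduction.** The difficulty in Theorem 1.2 is that a solution can be written down and checked with $\widetilde O(n)$ bits. Arguments that also bound the size of certificates therefore stop at $\widetilde O(n)$.

We instead follow the protocol bit by bit. Whenever the transcript says too much about the action of one matrix on one direction, we expose that direction. Each exposure accounts for $\Omega(n)$ bits. We arrange that every exposed direction then passes through half of the ring, about which little is known, and emerges with nearly the first two moments of a random vector. A potential function based on the resolvent shows that $\Omega(T)$ such directions are needed before their span contains a vector that $Q$ almost fixes. Finally, iterative refinement turns a crude equation solver into a protocol that finds such a vector.

### 1.1 Previous Works

The bounding box, and the use of iterative refinement to amplify hardness, come from [KWZ20]. Diakonikolas and Kornowski [DK26] proved that deterministic algorithms with only matrix-vector access to $A$ need $\widetilde\Theta(1/\epsilon)$ products. That bound does not cover randomized algorithms or algorithms that work on parts of the matrix. Distributed lower bounds such as those of [KMW06] count rounds, and do not force many edges to be active in a round.

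For linear equations, Dereziński, Epperly and Meyer [DEM26] gave tight bounds on matrix-vector products. Exposing a rotation-invariant matrix one direction at a time is standard in that area [BHSW20]. Quadratic communication bounds are known for exact problems with no promise on conditioning [CS91, VWW20], and quadratic memory bounds are known for approximate problems in one-pass streams [DKS19]. For approximate convex optimization, the general bound of Tsitsiklis and Luo [TL87] is nearly linear in the dimension, and the round bounds of Arjevani and Shamir [AS15] restrict the form of the algorithm. We know of no earlier bound that grows linearly with the condition number and applies to arbitrary interactive protocols.

Our exposure rule adapts the density-restoring partitions of Göös, Pitassi and Watson [GPW17], applied directly to the inputs as by Mao, Yang and Zhang [MYZ25]. Mixing of group products has been used for communication bounds by Gowers and Viola [GV15]. Summing over disjoint cuts goes back to Tiwari [Tiw87], and our treatment of silent rounds follows [PPS20]. The upper bound combines the clustering of Miller, Peng and Xu [MPX13] with Nesterov's smoothing [Nes05].

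### 1.2 Organization of the Remaining Paper

Section 2 fixes notation and models. Section 3 states the theorems and proves the central communication bound. Section 4 gives the reduction to packing LPs. Appendix A contains the iterative refinement step, and Appendix B the matching algorithm.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_V$ for the orthogonal projection onto a subspace $V$. A *partial isometry* is a matrix $K=QP_V$ with $Q$ orthogonal. For such $K$, the matrices $K^\top K$ and $KK^\top$ are projections. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides polylogarithmic factors. Entropy is measured in nats. Throughout, $n$ is sufficiently large.

We use two standard facts (see [Bal97]).

- If $y$ is uniform on the unit sphere of $\mathbb R^d$ and $\|a\|\le1$, then $\Pr[a^\top y\ge t]\le e^{-dt^2/2}$ for $t\ge0$.
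- That sphere has an $\eta$-net of size at most $(1+2/\eta)^d$.

We also need the following standard embedding of $\ell_2$ into $\ell_1$, of the type introduced by Kashin [Kas77].

**Fact 2.1.** *There is an integer constant $C_0\ge1$ such that, for $m=C_0n$, a uniformly random $F\in\{\pm1\}^{m\times n}$ satisfies $\|Fv\|_1\ge m\|v\|/4$ for all $v$, with probability $1-o(1)$.*

*Proof.* For a unit vector $v$, the absolute values of the entries of $Fv$ are independent and subgaussian. By Khintchine's inequality their mean lies in $[1/\sqrt2,1]$. So $\|Fv\|_1/m\in[1/2,2]$ except with probability $e^{-\Omega(m)}$. For large $C_0$ this holds on all of a $1/10$-net. On the whole sphere, the ratio is then at most $20/9$ and at least $1/2-2/9>1/4$. ∎

### 2.2 Two Models of Communication

**Message passing.** The network of (1.1) has a node for each variable, a node for each constraint, and an edge for each non-zero of $A$. The *degree* of the LP is the maximum degree of this network.

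Each node has an $O(\log N)$-bit identifier. It knows its neighbors, its non-zeros, its entry of $b$ or $c$, and the parameters $N$ and $\epsilon$. Nodes share random bits and have unlimited computing power. In each synchronous round, a node may send non-empty bit strings along any of its edges. At the end, each variable node outputs its value. The *cost* is the total length of all messages.

We require termination within $N^{O(1)}$ rounds. Some bound is needed, since otherwise the timing of a single bit could encode an arbitrary message.

**Blackboard.** Several players hold private inputs and share random bits. They write bits on a common board. The board and the public data determine who writes next, when to stop, and what to output. The cost is the number of bits written.

## 3 Linear Equation Hardness and Consequences

Let $k=\lceil\log_2n\rceil$. In both problems below, player $i\in\{1,\dots,2k\}$ holds an orthogonal $n\times n$ matrix $U_i$. We set $Q=U_{2k}\cdots U_1$ and $\gamma=1-1/T$.

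**Definition 3.1 (Almost Fixed Vector, $\mathrm{AFV}_T$).** Output $x\ne0$ with $\|x-Qx\|\le\|x\|/T$.

**Definition 3.2 (Ring Equations, $\mathrm{RE}_T$).** Given a public unit vector $b$, output $d$ with $\|(I-\gamma Q)d-b\|\le1/4$.

The singular values of $I-\gamma Q$ lie in $[1/T,2]$. In the following statements, $c_0$ and $\epsilon_0$ are small positive absolute constants.

**Theorem 3.1.** *Let $240\le T\le c_0n$, and let the $U_i$ be independent and Haar distributed. A blackboard protocol that solves $\mathrm{AFV}_T$ with probability at least $1/3$ has expected cost $\Omega(nT)$.*

**Theorem 3.2.** *Let $\log^4n\le T\le c_0n$. A blackboard protocol that solves $\mathrm{RE}_T$ with probability at least $1/2$ on every input has expected cost $\Omega(nT/\log n)$ on some input.*

Theorem 3.2 is nearly tight. Running $2T$ steps of $d\leftarrow b+\gamma Qd$ from $d=0$, with $O(\log n)$ bits per coordinate, solves $\mathrm{RE}_T$ at cost $O(nT\log^2n)$.

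**Theorem 3.3 (Lower Bound).** *Let $1/N\le\epsilon\le\epsilon_0$. Consider packing LPs with at most $N$ non-zeros, degree at most $5$, and $O(\log N)$-bit integer data. Suppose a message-passing algorithm uses $N^{O(1)}$ rounds and finds a $(1-\epsilon)$-approximate solution of every such LP with probability at least $2/3$. Then on some such LP its expected cost is*
$$\Omega\!\left(\frac{N}{\sqrt\epsilon\,\log^6N}\right).$$

**Theorem 3.4 (Upper Bound).** *Fix $\Delta$ and let $1/N\le\epsilon\le\epsilon_0$. Consider bounded packing LPs with at most $N$ non-zeros, degree at most $\Delta$, and $O(\log N)$-bit integer data. There is a message-passing algorithm with $N^{O(1)}$ rounds and expected cost $O(N\log^2N/\sqrt\epsilon)$ that finds a $(1-\epsilon)$-approximate solution with probability at least $2/3$.*

The rest of this section proves Theorem 3.1. Put
$$\lambda=1/3200,\qquad\beta=\lambda/15,\qquad C_1=3/\beta.$$

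### 3.1 A Potential for the Exposed Part of $Q$

For a partial isometry $K$, define
$$R=(I-\gamma K)^{-1},\qquad H=R+R^\top-I,\qquad\Lambda(K)=\operatorname{tr}(H-I)+2\operatorname{rank}K.$$
Then $\Lambda(0)=0$ and $\Lambda(K^\top)=\Lambda(K)$. Multiplying by $R^{-1}$ on one side and by its transpose on the other verifies
$$H=R(I-\gamma^2KK^\top)R^\top=R^\top(I-\gamma^2K^\top K)R.\tag{3.1}$$

**Claim 3.1.** *We have $\Lambda(K)\ge0$, and the $s$ largest eigenvalues of $H$ sum to at most $\Lambda(K)+s$. If some $x\ne0$ satisfies $\|x-Kx\|\le\|x\|/T$, then $\Lambda(K)\ge T/4-1$.*

*Proof.* Since $R-I=\gamma KR$, the matrix $H-I$ has rank at most $2\operatorname{rank}K$. By (3.1), its eigenvalues are at least $-1$. Its positive eigenvalues therefore sum to at most $\Lambda(K)$, which gives the first two statements.

For the last statement, $\|(I-\gamma K)x\|\le2\|x\|/T$, so $\|R\|\ge T/2$. By (3.1), $\|H\|\ge(1-\gamma^2)\|R\|^2\ge T/4$. Now take $s=1$. ∎

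**Definition 3.3.** A random $n\times n$ matrix $Z$ with $\|Z\|\le1$ is *diffuse* if

1. $\|\mathbb EZ\|\le1/n$;
2. $\mathbb E(a^\top Zu)^2\le C_1/n$ for all unit vectors $a,u$;
3. $\Pr[\|P_WZP_{W'}\|>1/4]\le e^{-\lambda n/2}$ for all subspaces $W,W'$ of dimension at most $\beta n$.

The transpose of a diffuse matrix is diffuse. The next lemma says that extending $K$ through a diffuse matrix raises the potential by $O(1)$ per new direction.

**Lemma 3.1.** *Let $K$ be a partial isometry with $\Lambda(K)\le c_0n$, and let $1\le s\le c_0n$. Let $V,V'$ be fixed $n\times s$ matrices with orthonormal columns, with $KV=0$. Let $Z$ be diffuse, and suppose $Y=ZV'$ always has orthonormal columns and satisfies $K^\top Y=0$. Then there is an event $\mathcal G$ of probability at least $1-e^{-\lambda n/2}$ such that*
$$\mathbb E\big[\Lambda(K+YV^\top)\,\mathbf 1_{\mathcal G}\big]\le\Lambda(K)+3s.$$

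*Proof.* Write $\Lambda=\Lambda(K)$ and $P=I-KK^\top$, so that $PY=Y$. Put $S=V^\top RP$ and $\Sigma=\gamma SY$.

We first check that $\|S\|\le1$. Let $y=Py$ and $z=Ry$. Then $z=y+\gamma Kz$ is an orthogonal sum. Since $VV^\top\preceq I-K^\top K$,
$$\|V^\top z\|^2\le\|z\|^2-\|Kz\|^2\le\|y\|^2.$$

Let $\mathcal G$ be the event $\|\Sigma\|\le1/4$. Property 3, applied to the row space of $S$ and the column space of $V'$, gives the stated probability once $c_0\le\beta$.

By the Woodbury identity,
$$\Lambda(K+YV^\top)=\Lambda+2s+2\gamma\operatorname{tr}\big[V^\top R^2P\,Y(I-\Sigma)^{-1}\big].\tag{3.2}$$
Take a singular value decomposition $V^\top R^2P=\sum_{j\le s}\sigma_j\xi_j\zeta_j^\top$. By Cauchy–Schwarz,
$$\sum_j\sigma_j=\sum_j\langle R^\top V\xi_j,RP\zeta_j\rangle\le\sqrt{\operatorname{tr}X_1\cdot\operatorname{tr}X_2},$$
where $X_1=R^\top VV^\top R$ and $X_2=RP\big(\sum_j\zeta_j\zeta_j^\top\big)PR^\top$. Both are positive semidefinite of rank at most $s$, and both are $\preceq H$ by (3.1). Claim 3.1 then gives $\sum_j\sigma_j\le\Lambda+s$.

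The trace in (3.2) equals
$$\sum_j\sigma_j\Big(\zeta_j^\top Y\xi_j+\zeta_j^\top Y(I-\Sigma)^{-1}\Sigma\xi_j\Big).$$
For the first term, property 1 gives
$$\big|\mathbb E[\zeta_j^\top Y\xi_j\mathbf 1_{\mathcal G}]\big|\le1/n+e^{-\lambda n/2}\le2/n.$$
On $\mathcal G$, the second term is at most $2\|Y^\top\zeta_j\|\,\|\Sigma\xi_j\|$. Each of these two vectors has $s$ entries of the form $a^\top Zu$, with fixed $a,u$ of norm at most one. By property 2 and Cauchy–Schwarz, this bound has expectation at most $2C_1s/n$. Hence
$$\mathbb E\big[\Lambda(K+YV^\top)\mathbf 1_{\mathcal G}\big]\le\Lambda+2s+4(1+C_1)\frac{s(\Lambda+s)}n.$$
The last term is at most $s$ when $c_0\le1/(8+8C_1)$. ∎

### 3.2 Exposing Directions

Fix a protocol. We run it while recording a *history*, which is used only in the analysis. The history starts with the shared random bits and grows by steps of two kinds. The earlier history determines which step is taken.

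- *A bit.* We record one bit that is a function of a single $U_i$ and the history.
- *An exposure.* We record the exact vector $U_iu$ or $U_i^\top u$, for a unit vector $u$ determined by the history.

The exposures determine $U_i$ on a subspace $E_i$. We will always have $\dim E_i\le n/2$. The remaining part of $U_i$ is $Z_i=U_i(I-P_{E_i})$.

Each step depends on only one input. So the $U_i$ remain independent given the history, and a step changes the conditional law of only that input. Let $\mu_i$ be the conditional law of $U_i$. Let $\nu_i$ be the uniform law on orthogonal matrices that agree with $U_i$ on $E_i$. Define the *deficiency*
$$D=\sum_i\mathrm{KL}(\mu_i\,\|\,\nu_i).$$
It is non-negative and starts at zero. It changes as follows.

- **(D1)** A bit that equals one with conditional probability $p$ raises $D$ in expectation by the binary entropy $h(p)$. Indeed, conditioning on an event divides the density $d\mu_i/d\nu_i$ by the probability of that event.
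- **(D2)** An exposure lowers $D$ in expectation by the divergence between the laws of the exposed vector under $\mu_i$ and under $\nu_i$. This is the chain rule, because $\nu_i$ conditioned on the exposed vector is the new $\nu_i$.

Fix a finite $1/20$-net $\mathcal N$ of the unit sphere of $\mathbb R^n$. Call player $i$ *light* if
$$\mu_i\big(a^\top Z_iu\ge1/20\big)\le e^{-\lambda n}\qquad\text{for all }a,u\in\mathcal N.$$
Under $\nu_i$, the vector $Z_iu$ is uniform on a sphere of radius at most one, in a space of dimension at least $n/2$. Therefore
$$\nu_i\big(a^\top Z_iu\ge1/20\big)\le e^{-n/1600}=e^{-2\lambda n}.\tag{3.3}$$
In particular, all players are light at the start.

**Lemma 3.2.** *Given the history, a product of the matrices $Z_i$ of at least $k$ distinct light players is diffuse.*

*Proof.* We first prove property 3 for a single light $Z_i$. Take $1/20$-nets of the unit spheres of $W$ and $W'$, and move each point to a nearest point of $\mathcal N$. This gives two sets of size at most $41^{\beta n}$, which approximate those spheres to within $1/10$. If $\|P_WZ_iP_{W'}\|>1/4$, some pair from these sets has $a^\top Z_iu\ge1/4-2/10=1/20$. This has probability at most $41^{2\beta n}e^{-\lambda n}\le e^{-\lambda n/2}$.

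For a product $Z'Z_i$, condition on $Z'$ and replace $W$ by $Z'^\top W$. This proves property 3.

Taking $W,W'$ one-dimensional shows $\|\mathbb EZ_i\|\le1/4+e^{-\lambda n/2}\le1/2$. Independence and $2^{-k}\le1/n$ give property 1.

For property 2, let $X\succeq0$ have trace at most one. Let $W'$ be spanned by its top $\lfloor\beta n\rfloor$ eigenvectors, so that $X\preceq\|X\|P_{W'}+I/(\beta n)$. For a unit vector $a$, property 3 gives $\mathbb E\|a^\top Z_iP_{W'}\|^2\le1/2$. Hence
$$\big\|\mathbb E\,Z_iXZ_i^\top\big\|\le\frac{\|X\|}2+\frac1{\beta n}.$$
The new matrix again has trace at most one. Start from $X=uu^\top$ and apply the factors in order. The final norm is at most $1/n+2/(\beta n)\le C_1/n$. ∎

If player $i$ is not light, we may *test* it. Take the first pair $a,u\in\mathcal N$ for which the event $a^\top Z_iu\ge1/20$ has conditional probability $p>e^{-\lambda n}$, and record whether the event holds. If it does, the test *succeeds*, and we expose $U_i$ on the direction of $(I-P_{E_i})u$.

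**Lemma 3.3.** *A test with success probability $p$ lowers $D$ in expectation by at least $p(\lambda n-1)$.*

*Proof.* By (D1), the recorded bit adds $h(p)\le p\ln(1/p)+p\le p(\lambda n+1)$. After a success, the exposed vector lies in a set of $\nu_i$-probability at most $e^{-2\lambda n}$, by (3.3). The divergence in (D2) is then at least $2\lambda n$. ∎

### 3.3 Proof of Theorem 3.1

Split the players into a left half $1,\dots,k$ and a right half $k+1,\dots,2k$. The history is *at rest* if all players are light and $E_{i+1}=U_iE_i$ for all $i<2k$. This holds at the start.

After each bit of the protocol, we return to rest as follows, beginning with the half $\mathcal X$ that contains the writer.

1. While some player of $\mathcal X$ is not light, test it. After each success, follow the exposed direction forwards and backwards through all of $\mathcal X$, with one exposure for each other player of $\mathcal X$.
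2. Let $s$ be the number of successes in Step 1. If $s=0$, we are at rest. Otherwise, follow the $s$ new directions from the middle of the product through the other half. Then go to Step 1 with the halves interchanged.

Each step affects only the half on which it acts. Hence, *when Step 2 begins, all players of the other half are light.*

When the protocol outputs $x$, we follow the component of $x$ orthogonal to $E_1$, if it is non-zero, through all the players.

We *abort* as soon as $r=\lfloor T/240\rfloor$ tests have succeeded in total. Thus $\dim E_i\le r$ at all times. Each test succeeds with probability at least $e^{-\lambda n}$, so almost surely there are finitely many tests.

**Aborting is expensive.** Let $\mathcal C$ be the expected cost of the protocol, which we may assume is finite. By (D1), (D2) and Lemma 3.3,
$$D+(\lambda n-1)\cdot\#\{\text{successful tests}\}-\#\{\text{protocol bits}\}$$
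is a supermartingale that starts at zero. Since $D\ge0$, monotone convergence gives
$$(\lambda n-1)\,r\,\Pr[\text{abort}]\le\mathcal C.\tag{3.4}$$

**Succeeding without aborting is unlikely.** We track $K=QP_{E_1}$, updating it after each execution of Step 2 with $s\ge1$ and after the final exposure. There are three kinds of update.

- *Step 1 acted on the left half.* Let the columns of $V$ be the new directions in $E_1$, and let $V'=U_k\cdots U_1V$. The history determines both. The new matrix is $K+YV^\top$, where $Y=Z_{2k}\cdots Z_{k+1}V'$. The product is diffuse by Lemma 3.2. Also $Y=QV$, so $Y$ has orthonormal columns and $K^\top Y=0$.
- *Step 1 acted on the right half.* The same description applies to $K^\top$, with the diffuse matrix $(Z_k\cdots Z_1)^\top$.
- *The final exposure.* The description applies with $s=1$, $V'=V$, and the diffuse matrix $Z_{2k}\cdots Z_1$.

So Lemma 3.1 applies to every update made while $\Lambda(K)<T/8$. Let $\Lambda^*$ follow $\Lambda(K)$, with two exceptions. If an event $\mathcal G$ fails, set $\Lambda^*=0$ and freeze it. Otherwise, freeze it when it first reaches $T/8$.

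The values of $s$ sum to at most $r$, so the final value satisfies $\mathbb E\Lambda^*\le3r$. By Markov's inequality and a union bound, $\Lambda(K)$ ever reaches $T/8$ with probability at most
$$24r/T+re^{-\lambda n/2}\le1/10+o(1).$$

If the protocol succeeds and we do not abort, then at the end $x\in E_1$, so $Kx=Qx$. Claim 3.1 gives $\Lambda(K)\ge T/4-1\ge T/8$. Hence
$$\Pr[\text{abort}]\ge1/3-1/10-o(1)\ge1/5,$$
and (3.4) yields $\mathcal C=\Omega(nT)$. ∎

## 4 Reduction

We now derive Theorem 3.3 from Theorem 3.2, whose proof is in Appendix A.

### 4.1 From $\ell_1$ Regression to Packing

Consider affine forms $L_e(v)=a_{e0}+\sum_ja_{ej}v_j$ on a box $|v_j|\le u_j$. Define
$$\Phi(v)=\sum_e|L_e(v)|,\qquad W_e=|a_{e0}|+\sum_j|a_{ej}|u_j,\qquad W=\sum_eW_e.$$
We call $W$ the *weight*. The next lemma is the sparse construction of [KWZ20], with a separate bound for each row.

**Lemma 4.1.** *There is a packing LP each of whose $(1-\epsilon)$-approximate solutions gives a point $v$ of the box with $\Phi(v)\le\min\Phi+2\epsilon W$. If each form has at most three variables and each variable occurs in at most four forms, the LP has degree at most $5$.*

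*Proof.* Use non-negative variables $v_j^+,v_j^-,t_e$. Abbreviate
$$v_j=v_j^+-v_j^-,\qquad\alpha_e=t_e+\sum_j|a_{ej}|(v_j^++v_j^-).$$
The LP is
$$\max\sum_e\alpha_e\quad\text{s.t.}\quad v_j^++v_j^-\le u_j,\qquad\alpha_e\pm L_e(v)\le2W_e.\tag{4.1}$$
After $a_{e0}$ is moved to the right, all coefficients and right-hand sides are non-negative.

A feasible point has value at most $2W-\Phi(v)$. Conversely, any $v$ in the box attains this value with a suitable $t\ge0$, because $\sum_j|a_{ej}|u_j+|L_e(v)|\le2W_e$. So $\mathrm{OPT}=2W-\min\Phi$, and the error bound follows.

If $a_{ej}\neq0$, each of $v_j^+,v_j^-$ occurs in exactly one of the two constraints of form $e$, and they occur in different ones. Rows therefore have at most four non-zeros, and columns at most five. ∎

### 4.2 The Ring LP

Let $T=\lfloor c_0n\rfloor$ and $B=\lceil\ln n\rceil$, and fix an input of $\mathrm{RE}_T$. Set $(\gamma_i,b_i)=(1,0)$ for $i<2k$, and $(\gamma_{2k},b_{2k})=(\gamma,b/T)$. For $z_1,\dots,z_{2k}\in[-1,1]^n$, with $z_{2k+1}=z_1$, define the residuals
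$$\rho_i=z_{i+1}-\gamma_iU_iz_i-b_i.$$
Substituting around the ring shows that $d=Tz_1$ satisfies
$$\|(I-\gamma Q)d-b\|\le T\sum_i\|\rho_i\|.\tag{4.2}$$
All residuals vanish at a point $z^*$ with $\|z_i^*\|\le1$ for every $i$, since $\|(I-\gamma Q)^{-1}\|\le T$.

Draw the matrix $F$ of Fact 2.1 from the shared randomness. Call $F$ *good* if it satisfies that fact, and all entries of all the $FU_i$ and $Fz_i^*$ have absolute value at most $B-1$. By Hoeffding's inequality, $F$ is good with probability $1-o(1)$.

Let $G_i$ and $f_i$ be $\gamma_iFU_i$ and $Fb_i$, with entries rounded to multiples of $n^{-5}$ and clipped to $[-B,B]$. For good $F$, clipping has no effect.

**Multipliers.** Let $G$ be an $m\times n$ matrix with entries in $[-B,B]$. We represent the product $Gz$ using balanced binary trees. For a tree node $\tau$, let $\ell(\tau)$ be the number of leaves in its subtree.

- For each column $j$, take a tree with $m$ leaves and a variable in $[-1,1]$ at each node. The root variable is $z_j$. Each non-root node $\tau$ contributes the form $B\ell(\tau)(v_\tau-v_{\mathrm{parent}(\tau)})$. Call the leaf variables $v_{aj}$.
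- For each row $a$, take a tree with $n$ leaves, where leaf $j$ stands for $G_{aj}v_{aj}$. Each internal node $\tau$ has a variable in $[-B\ell(\tau),B\ell(\tau)]$. It contributes the form equal to this variable minus the sum of its two children. The root variable is the *output* $o_a$.

The absolute values of the column forms sum to at least $B\sum_{a,j}|v_{aj}-z_j|$. Those of the row forms sum to at least $\sum_a|o_a-\sum_jG_{aj}v_{aj}|$. Together they sum to at least $\|o-Gz\|_1$. For any $z\in[-1,1]^n$, all the forms can be made zero. A multiplier has $O(n^2)$ forms and weight $O(Bn^2\log n)$.

**Paths.** For each $i$, build a multiplier for $G_iz_i$ with outputs $o_{ia}$, and one for $Fz_{i+1}$ with outputs $o'_{ia}$. For each row $a$, add variables $w_{ia0},\dots,w_{ian}\in[-B,B]$ and the forms
$$o_{ia}+f_{ia}-w_{ia0},\qquad w_{ia,h-1}-w_{iah}\quad(1\le h\le n),\qquad w_{ian}-o'_{ia}.$$

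The *ring LP* is (4.1) for all these forms. It has degree at most $5$, at most $N_0=O(n^2\log n)$ non-zeros, and weight $W=O(n^2\log^3n)$. Scaling its constraints and objective by $n^5$ makes its data $O(\log n)$-bit integers.

**Lemma 4.2.** *Suppose $F$ is good and $\epsilon\le1/(n^2\log^4n)$. In any $(1-10\epsilon)$-approximate solution of the ring LP, $d=Tz_1$ satisfies $\|(I-\gamma Q)d-b\|=o(1)$.*

*Proof.* By the multiplier bound and the triangle inequality along the paths,
$$\sum_i\|Fz_{i+1}-G_iz_i-f_i\|_1\le\Phi.$$
The rounding of $G_i$ and $f_i$ changes the left side by at most $2km(n+1)n^{-5}\le n^{-2}$. Therefore $\sum_i\|F\rho_i\|_1\le\Phi+n^{-2}$.

Now take $z=z^*$, make all multiplier forms zero, and set $w_{iah}=(Fz^*_{i+1})_a$ for all $h$. This point lies in the box, and only the rounding contributes to $\Phi$. So $\min\Phi\le n^{-2}$.

By (4.2), Fact 2.1 and Lemma 4.1, the approximate solution satisfies
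$$\|(I-\gamma Q)d-b\|\le\frac{4T}m\big(2n^{-2}+20\epsilon W\big)=O(1/\log n).\qquad∎$$

### 4.3 Proof of Theorem 3.3

Let the message-passing algorithm have expected cost at most $\mathcal M$ on every LP in the statement. Choose the largest $n$ with $n^2\log^4n\le1/\epsilon$. For small $\epsilon_0$, this $n$ is large and $N_0\le1/\epsilon\le N$. Let $q=\lfloor N/N_0\rfloor$.

We build a blackboard protocol for $\mathrm{RE}_T$. Consider a run of the algorithm on $q$ disjoint copies of the ring LP. Using shared randomness, the players choose one copy and an offset $h\in\{1,\dots,n\}$, both uniformly. They simulate only that copy, which receives no messages from the others.

**Dividing the network.** Player $i$ simulates the nodes belonging to

- $z_i$ and the two multipliers that read $z_i$;
- the outgoing path variables $w_{ia0},\dots,w_{ia,h-1}$;
- the incoming path variables $w_{i-1,a,h},\dots,w_{i-1,a,n}$, with $i-1$ read cyclically.

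The nodes of a form go to the owner of its variables, except that those of $w_{ia,h-1}-w_{iah}$ go to player $i$. The data of player $i$'s nodes depend only on $U_i$ and public information.

Edges between different players occur only at position $h$ of the paths, so different offsets give disjoint sets of such edges. The expected number of bits crossing between players is therefore at most $\mathcal M/(qn)$.

**Skipping silent rounds.** The players repeat the following step. Each writes the next round in which one of its nodes would send a crossing message, assuming that it receives no further crossing message before then. A player with no such round writes a single bit to say so. The players with the earliest round then write their crossing messages for that round, with edge names and lengths. The simulation ends when no player has such a round.

Every repetition except the last delivers at least one crossing bit. The simulation thus writes $O(k\log N)=O(\log^2N)$ bits per crossing bit, plus $O(k)$ bits at the end.

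Finally, player 1 writes $z_1$, clipped to $[-1,1]^n$ and rounded to multiples of $n^{-3}$. The output is $T$ times this vector. The expected cost of the protocol is
$$O\!\left(\frac{\mathcal M\log^2N}{qn}+n\log n\right).$$

**Correctness.** With probability at least $2/3$, the algorithm is $(1-\epsilon)$-approximate on the union. In that case it is $(1-10\epsilon)$-approximate on at least $9/10$ of the copies. The final rounding changes the residual by $o(1)$. By Lemma 4.2, the protocol succeeds with probability at least $3/5-o(1)\ge1/2$.

Theorem 3.2 now gives
$$\mathcal M=\Omega\!\left(\frac{qn^3}{\log n\,\log^2N}\right).$$
Since $q=\Omega(N/(n^2\log n))$ and $n=\Omega(\epsilon^{-1/2}/\log^2N)$, the theorem follows. ∎

## A Iterative Refinement

We prove Theorem 3.2 by running iterative refinement on the system $(I-Q)x=b$. When $Q$ has a fixed vector, refinement must stall, and it can stall only by producing an almost fixed vector.

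*Proof of Theorem 3.2.* Suppose a protocol for $\mathrm{RE}_T$ has expected cost at most $\mathcal C$ on every input. Start with a public, uniformly random unit vector $b$, and perform $\lceil20\ln n\rceil$ trials as follows. If $b$ ever becomes zero, give up.

1. Run the protocol on $b/\|b\|$ with fresh randomness, and multiply its output by $\|b\|$ to get $d$.
2. Compute a public vector $g$ with $\|g-(I-Q)d\|\le n^{-5}\|d\|$. The players do this by applying their matrices in turn and writing rounded results, at cost $O(n\log^2n)$.
3. If $d\ne0$ and $\|g\|\le7\|d\|/T$, output $d$ and stop.
4. Otherwise, if $\|b-g\|\le0.6\|b\|$, replace $b$ by $b-g$.

Any output satisfies $\|d-Qd\|\le8\|d\|/T$, so it solves $\mathrm{AFV}_{T/8}$.

Suppose the call in Step 1 succeeds. Then $d\neq0$. Since $I-\gamma Q=(I-Q)+Q/T$,
$$\|(I-Q)d-b\|\le\|b\|/4+\|d\|/T.$$
If $\|d\|\ge T\|b\|/4$, this gives $\|(I-Q)d\|\le6\|d\|/T$, and we stop in Step 3. If not, it gives $\|b-g\|\le0.6\|b\|$. So every successful call leads to an output or a replacement.

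Now let the $U_i$ be Haar distributed. With probability $1/2$ we have $\det Q=(-1)^{n+1}$. The identity $\det(I-Q)=(-1)^n\det Q\,\det(I-Q)$ then shows that $Qf=f$ for some unit vector $f$. With probability $1-o(1)$, the initial $b$ has $|f^\top b|\ge1/n$.

In any replacement, $\|g\|\le1.6$ and Step 3 did not apply, so $\|d\|\le T$. Since $f^\top(I-Q)=0$, the replacement changes $f^\top b$ by at most $n^{-4}$. Hence $\|b\|\ge1/(2n)$ throughout, which allows fewer than $3\ln n$ replacements.

Each call succeeds with conditional probability at least $1/2$. The chance of completing all trials with fewer than $3\ln n$ successes is $o(1)$. So we solve $\mathrm{AFV}_{T/8}$ with probability at least $1/2-o(1)$. Theorem 3.1 gives
$$O(\log n)\cdot\big(\mathcal C+n\log^2n\big)=\Omega(nT).$$
As $T\ge\log^4n$, we conclude that $\mathcal C=\Omega(nT/\log n)$. ∎

## B A Matching Algorithm

We prove Theorem 3.4. Constants in this appendix may depend on $\Delta$. We write $A_i$ for row $i$, and $i\sim j$ when $A_{ij}\ne0$.

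**Normalization.** Set to zero and remove every variable that occurs in a constraint with $b_i=0$, and drop those constraints. A variable that occurs in no constraint has $c_j=0$, since the LP is bounded, and is removed too. Scale the rows so that $b=\mathbf 1$, and then the columns so that each has largest entry one. These steps are local.

Feasible points now have coordinates in $[0,1]$. The point $\mathbf 1/\Delta$ is feasible, so $\|c\|_1\le\Delta\,\mathrm{OPT}$. Put $p_i=\sum_{j\sim i}c_j$. Then $\sum_ip_i\le\Delta^2\mathrm{OPT}$.

**Repair.** Let $x$ have coordinates in $[0,1]$, and let $\eta_i=\max(0,A_ix-1)$. Dividing each $x_j$ by $1+\max_{i\sim j}\eta_i$ gives a feasible point. This local operation lowers the objective by at most $\sum_ip_i\eta_i$.

**Clustering.** The random shift method of [MPX13], with parameter $\sqrt\epsilon$, partitions the network into connected clusters. Each edge joins different clusters with probability $O(\sqrt\epsilon)$. With high probability, each cluster has a spanning tree of depth $O(\log N/\sqrt\epsilon)$ rooted at its center. The method is a breadth-first search with delayed starts, and it sends $O(\log N)$ bits per edge. We take the shifts from the shared randomness, and output zero if one of them is too large for the depth bound.

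Each center collects the data of its cluster, at total cost $O(N\log^2N/\sqrt\epsilon)$.

Let $\mathcal S$ be the set of constraints that have a neighbor in another cluster, and let $\pi=\sum_{i\in\mathcal S}p_i$. Then $\mathbb E|\mathcal S|=O(\sqrt\epsilon N)$. By Markov's inequality, $\pi=O(\sqrt\epsilon)\,\mathrm{OPT}$ with probability at least $9/10$. The set
$$X=\{x:\ 0\le x\le\mathbf 1,\ A_ix\le1\text{ for }i\notin\mathcal S\}$$
is a product of polytopes, one for each cluster.

**Smoothing.** Let $J=\lceil C/\sqrt\epsilon\rceil$ for a large constant $C$. Define
$$\phi(s)=\max_{0\le y\le1}\Big(ys-\frac{y^2}{2J}\Big),\qquad\psi(x)=-c^\top x+\sum_{i\in\mathcal S}p_i\,\phi(A_ix-1).$$
The function $\phi$ is convex, $\phi'$ is $J$-Lipschitz, and $0\le\max(0,s)-\phi(s)\le1/(2J)$. In particular, a minimizer $x^*$ of $\psi$ on $X$ has $\psi(x^*)\le-\mathrm{OPT}$.

Use the seminorm $|v|^2=\sum_{i\in\mathcal S}p_i\sum_{j\sim i}v_j^2$. In this seminorm $\psi$ is $L$-smooth with $L=\Delta J$, and $X$ has squared diameter at most $\Delta\pi$.

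We run the accelerated method in the form given in [Tse08]. Start from $x_0=z_0=0$. For $0\le t<J$, set $\theta_t=2/(t+2)$ and
$$y_t=(1-\theta_t)x_t+\theta_tz_t,$$
$$z_{t+1}\in\arg\min_{z\in X}\Big(g_t^\top z+\frac{L\theta_t}2|z-z_t|^2\Big),$$
$$x_{t+1}=(1-\theta_t)x_t+\theta_tz_{t+1}.$$
Here $g_t$ is any vector with $\|g_t-\nabla\psi(y_t)\|_1\le\delta$, where $\delta=\|c\|_1/N^2$.

Let $e_t=\psi(x_t)-\psi(x^*)\ge0$. Smoothness at $y_t$, convexity, and the optimality of $z_{t+1}$ give
$$e_{t+1}\le(1-\theta_t)e_t+\frac{L\theta_t^2}2\big(|x^*-z_t|^2-|x^*-z_{t+1}|^2\big)+\theta_t\delta.$$
Divide by $\theta_t^2$ and sum, using $\theta_0=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. This yields
$$e_J=O(L\Delta\pi/J^2+\delta)=O(\pi/J+\delta).$$

The centers send $x_J$ to the variables, rounded down to multiples of $N^{-2}$, and the network applies the repair. Only constraints in $\mathcal S$ can be violated. The result is feasible, and its value is at least $\mathrm{OPT}-O(\pi/J+\delta)$. When $\pi=O(\sqrt\epsilon)\mathrm{OPT}$, this is at least $(1-\epsilon)\mathrm{OPT}$, provided $C$ is large and $\epsilon_0$ is small.

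**Cost.** The minimization that defines $z_{t+1}$ splits over the clusters, so each center carries out its own part. To form $g_t$, the centers need only exchange $O(\log N)$-bit numbers with the constraints in $\mathcal S$. There are $O(|\mathcal S|)$ such numbers per iteration, and each travels $O(\log N/\sqrt\epsilon)$ edges. An iteration therefore has expected cost $O(N\log^2N)$.

The $J$ iterations, the initial collection and the final distribution together have expected cost $O(N\log^2N/\sqrt\epsilon)$, and they take $O(\log N/\epsilon)$ rounds. ∎
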